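\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Sinusoidal Concentration Theorem and the Exact Exponent of Oblivious Fourier Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fourier features approximate a Gaussian kernel matrix by sampling sinusoids. If the frequencies may depend on the data, $O(s\log s)$ of them give a spectral approximation, where $s$ is the statistical dimension. Avron et al.\ \cite{avron} and Erd\'elyi, Musco and Musco \cite{emm} raised the question of whether frequencies chosen without seeing the data can do as well. A bound in terms of $s$ alone has been available only for one-dimensional data.

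We settle the question in every fixed dimension $d\ge2$. Up to logarithmic factors, $s^{1+d/2}$ oblivious features are necessary and sufficient, so the cost is already quadratic in the plane. The lower bound holds for every joint distribution of the frequencies, even if their weights are later fitted to the data. We also determine the dependence on the ridge parameter, and we show that agnostically learning a two-layer sinusoidal network of width $k$ under Gaussian inputs has query complexity $k^{1+d/2}$ up to logarithms. The lower bounds come from a concentration theorem: about $k$ sinusoids in the plane can place almost all of their Gaussian energy in a disc of area about $1/k$, at distance $\sqrt k$ from the origin.
\end{abstract}

\section{Introduction}

Replacing an integral by a short weighted sum is one of the oldest tasks in numerical analysis. It enters machine learning through Bochner's theorem, which writes a continuous shift-invariant positive definite kernel as an average of sinusoids. For the Gaussian kernel on $\R^d$,
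\[
e^{-|z-z'|^2/2}=\int_{\R^d}e^{ix\cdot(z'-z)}\gamma(x)\,dx,\qquad \gamma(x)=(2\pi)^{-d/2}e^{-|x|^2/2}.
\]
In 2007, Rahimi and Recht \cite{rr} proposed sampling this integral. Given data $z_1,\dots,z_n$ with kernel matrix $K$, one chooses frequencies $\eta_1,\dots,\eta_m\in\R^d$ and weights $\beta_1,\dots,\beta_m\ge0$, and replaces $K$ by
\[
\widetilde K_{jj'}=\sum_{l=1}^m\beta_l\,e^{i\eta_l\cdot(z_{j'}-z_j)}.
\]
Their choice is \emph{oblivious}, meaning that it is made before the data are seen. This is what makes the method suitable for streaming and distributed computation.

Ten years later, Avron, Kapralov, Musco, Musco, Velingker and Zandieh \cite{avron} showed that statistical guarantees for kernel ridge regression with parameter $\lambda>0$ follow from the spectral approximation
\begin{equation}\label{eq:spec}
\tfrac12(K+\lambda I)\preceq\widetilde K+\lambda I\preceq\tfrac32(K+\lambda I).
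\end{equation}
The natural benchmark for $m$ is the statistical dimension $s_\lambda=\operatorname{tr}K(K+\lambda I)^{-1}$. Sampling from the ridge leverage function, also studied by Bach \cite{bach}, achieves \eqref{eq:spec} with $O(s_\lambda\log s_\lambda)$ features, but that function depends on the data. Sampling from $\gamma$ can require order $n/\lambda$ features. Avron et al.\ gave a better oblivious distribution, at a cost that grows with the radius of the data set. The tensor sketches of Ahle et al.\ \cite{ahle} also depend on this radius.

In 2020, Erd\'elyi, Musco and Musco \cite{emm} described the gap between oblivious and data-dependent methods as a central open question. They related it to how sharply a sum of $k$ sinusoids can concentrate under the Gaussian measure. For $d=1$, their Theorems 1 and 5 give $O(s_\lambda^{5/2}\log s_\lambda)$ oblivious Fourier features for arbitrary data. They left higher dimensions open and expected an exponential dependence on $d$. For $d\ge2$ we know of no published upper bound in terms of $s_\lambda$ alone, and of no published lower bound beyond $\Omega(s_\lambda)$ that covers all oblivious distributions.

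We determine the answer for Fourier features in every fixed dimension $d\ge2$. If $s_\lambda\le s$, the optimal number of oblivious features is $s^{1+d/2}$ up to logarithms. If in addition $n/\lambda\le se^{\ell}$, it is $s\min(s,\ell)^{d/2}$ up to logarithms (Theorem~\ref{thm:rff}). Table~\ref{tab} compares this with earlier results. The same exponent governs active regression with sinusoids of unknown, arbitrarily close frequencies (Theorem~\ref{thm:query}), a problem previously studied on an interval \cite{ckps,cp,ccsw}.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Frequencies & Data & Number of features\\
\hline\hline
Data-dependent \cite{avron} (2017) & any $d$ & $O(s\log s)$\\
\hline
Oblivious, density $\gamma$ \cite{rr,avron} (2017) & any $d$ & $O((n/\lambda)\log s)$\\
\hline
Oblivious, modified \cite{avron} (2017) & bounded, fixed $d$ & depends on the radius and $n/\lambda$\\
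\hline
Oblivious \cite{emm} (2020) & $d=1$ & $O(s^{5/2}\log s)$\\
\hline
Best oblivious (this paper) & fixed $d\ge2$ & $s^{1+d/2}$, tight up to logarithms\\
\hline
\end{tabular}
\caption{Fourier features that achieve \eqref{eq:spec} for the Gaussian kernel when $s_\lambda\le s$.}\label{tab}
\end{table}

Section 2 proves the concentration theorem in the plane, which is the main new step. Section 3 lifts it to $\R^d$ and proves matching upper bounds on concentration. Section 4 treats Fourier features and Section 5 treats two-layer networks. Section 6 discusses the scope of the results.

\section{Sinusoidal Concentration Theorem}

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. ``Large'' means larger than such a constant. For a function $f$ we write $\|f\|^2=\int|f|^2\gamma$. For $w\in\CC^d$ let $e_w(x)=e^{iw\cdot x}$, where the dot product is bilinear. The map $w\mapsto e_w$ is entire with values in $L^2(\gamma)$, and $\|e_w\|=e^{|\im w|^2}$. We put
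\[
\phi_w=e^{-|\im w|^2}e_w,\qquad\text{so that}\qquad |\phi_w(x)|^2\gamma(x)=\gamma(x+2\im w).
\]

An imaginary frequency thus moves the energy away from the origin, while a spread of real frequencies makes it narrow. In the plane, imitating a move by $\sqrt q$ can be done with about $q$ real frequencies, and so can narrowing to area $1/q$. Multiplying the two sums would use about $q^2$ frequencies. The following theorem does both with about $q$.

\begin{theorem}\label{thm:conc}
Let $d=2$, let $q$ be large, and let $p\in\R^2$ satisfy $|p|^2\le q$. Put
\[
G(x)=\exp\Big(\frac{p\cdot x}{2}-\frac{|p|^2}{4}-\frac{q|x-p|^2}{2}\Big).
\]
There is a real-valued $f=\sum_{j=1}^ka_je_{\omega_j}$ with $\omega_j\in\R^2$ such that $\|f-G\|\le q^{-10}$ and
\begin{equation}\label{eq:size}
k\le Cq\log^{10}q,\qquad \max_j|\omega_j|\le q,\qquad \sum_j|a_j|\le\exp(Cq\log^3q).
\end{equation}
\end{theorem}

Here $\|G\|^2=1/(1+2q)$, and $|G|^2\gamma/\|G\|^2$ is the normal density with mean $p$ and covariance $I/(1+2q)$.

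The proof uses three lemmas. The first is polynomial interpolation in the frequency variable. It is a quantitative form of the device by which sinusoids with nearby frequencies imitate polynomials through a Vandermonde system; see \cite{ckps} and \cite[Lemma 4]{gnrr}. The second carries the approximation along a holomorphic curve of frequencies. The third constructs one curve that comes close to many of the complex frequencies we need.

\begin{lemma}\label{lem:interp}
Let $t_0\in\R$ and $r>0$. Let $\Phi$ be holomorphic near the disc $|t-t_0|\le8r$, with values in a Hilbert space and norm at most $M$ on this disc. Let $t_1,\dots,t_n$, $n\ge2$, be equally spaced from $t_0-r$ to $t_0+r$, with Lagrange polynomials $\ell_j$. For complex $t$ with $|t-t_0|\le r$,
\[
\Big\|\Phi(t)-\sum_j\ell_j(t)\Phi(t_j)\Big\|\le2M\,3^{-n},\qquad \sum_j|\ell_j(t)|\le6^n.
\]
\end{lemma}

\begin{proof}
By Hermite's formula the error equals
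\[
\frac1{2\pi i}\oint_{|\zeta-t_0|=8r}\frac{\Phi(\zeta)}{\zeta-t}\prod_j\frac{t-t_j}{\zeta-t_j}\,d\zeta,
\]
whose norm is at most $\frac87M(2/7)^n$. Also $|\ell_j(t)|\le(n-1)^{n-1}/((j-1)!\,(n-j)!)$. These bounds sum to $(2n-2)^{n-1}/(n-1)!\le(2e)^{n-1}$.
\end{proof}

Let $b:\R\to\R^2$ be a step function with finitely many steps, supported in $[-1,2]$. Define the curve $w$ and the Poisson integral $P$ by
\begin{equation}\label{eq:curve}
w(t)=\frac1\pi\int\frac{b(v)}{v-t}\,dv\quad(t\notin[-1,2]),\qquad
P[g](t)=\frac1\pi\int\frac{\im t}{|v-t|^2}\,g(v)\,dv\quad(\im t>0).
\end{equation}
Then $w$ is holomorphic, $w(t)\in\R^2$ for real $t$, and $\im w=P[b]$ in the upper half-plane.

\begin{lemma}\label{lem:cont}
Suppose $|b|\le B$ and $n\ge20(B^2+2)$. There are $\omega_1,\dots,\omega_n\in\R^2$ with $|\omega_j|\le B$ that have the following property. For every $y\in\R^2$ and every $t=u+i\delta$ with $0\le u\le1$ and $0<\delta\le1$, there is $a\in\CC^n$ with $\sum|a_j|\le e^{4n}$ and
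\[
\Big\|\phi_{w(t)}-\sum_ja_je_{\omega_j}\Big\|\le\exp\Big(P\big[|b-y|^2\big](t)-\frac{n\delta}{300}\Big).
\]
\end{lemma}

\begin{proof}
Let $t_1,\dots,t_n$ be equally spaced from $11$ to $13$, and let $\omega_j=w(t_j)$. On the disc $|t-12|\le8$ we have $|w|\le3B/(2\pi)\le B$.

Define $Ea=\sum a_je_{\omega_j}$. Let $\Pi$ be the orthogonal projection of $L^2(\gamma)$ onto the span of the left singular vectors of $E$ with singular value at least $e^{-3n}$. Then $\|(I-\Pi)E\|\le e^{-3n}$. Moreover, for every unit vector $g$ we have $\Pi g=Ea$ with $|a|\le e^{3n}$, and hence $\sum|a_j|\le e^{4n}$.

Put $\Psi(t)=(I-\Pi)e_{w(t)}$. For $t\in[11,13]$, Lemma~\ref{lem:interp} gives
\[
\|\Psi(t)\|\le2e^{B^2}3^{-n}+6^ne^{-3n}\le e^{-n}.
\]
In the upper half-plane, $\log\|\Psi\|$ is subharmonic and at most $|P[b]|^2\le B^2$. At all but finitely many $v\in\R$, its upper limit is therefore at most $|b(v)|^2-n\one_{[11,13]}(v)$. The maximum principle for subharmonic functions bounded above allows finitely many exceptional boundary points \cite[Theorem 3.6.9]{ransford}. Thus, for $t=u+i\delta$,
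\[
\log\|\Psi(t)\|\le P\big[|b|^2\big](t)-nP[\one_{[11,13]}](t)\le P\big[|b|^2\big](t)-\frac{2n\delta}{170\pi}.
\]
Subtracting $|\im w(t)|^2$ gives a bound on $\log\|(I-\Pi)\phi_{w(t)}\|$. Finally, $P[|b|^2]-|P[b]|^2$ is a variance, so it is at most $P[|b-y|^2]$.
\end{proof}

Next we choose $b$ so that, along a large set near the real axis, $\im w$ stays almost constant while $\re w$ wanders like a planar Brownian path. The construction adapts L\'evy's dyadic series for Brownian motion. Holomorphic functions with area-filling boundary values go back to Salem and Zygmund \cite{sz}.

\begin{lemma}\label{lem:curve}
Let $q$ be large, $y\in\R^2$, $|y|^2\le q$, $J=\lceil\log_2q\rceil$ and $\delta=1/(400qJ^2)$. There are a step function $b$ as above with $|b|\le5\sqrt q$ and a finite set $U\subset[0,1]$ with $|U|\ge cq/J^3$ such that:
\begin{enumerate}
\item $P[|b-y|^2](u+i\delta)\le1$, and hence $|\im w(u+i\delta)-y|\le1$, for all $u\in U$;
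\item the points $\re w(u+i\delta)$, $u\in U$, have norm at most $6\sqrt q$ and mutual distances at least $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I$ range over the dyadic subintervals of $[0,1]$ of length $2^{-j}$, $0\le j<J$, and let $m_I$ be the midpoint of $I$. Put $\theta=1/(8J)$ and $\Gamma_I=[m_I-\theta|I|,m_I+\theta|I|]$. With $\varepsilon_I$ independent and uniform in the unit disc of $\R^2$, set
\[
b=y\one_{[-1,2]}+\sum_I\sqrt{q|I|}\,\varepsilon_I\one_{\Gamma_I}.
\]
A point lies in at most one $\Gamma_I$ of each level, and $\sum_{j\ge0}2^{-j/2}<4$. Hence $|b|\le5\sqrt q$, and
\begin{equation}\label{eq:bsq}
|b-y|^2\le q\one_{\R\setminus[-1,2]}+16\sum_Iq|I|\one_{\Gamma_I}.
\end{equation}

Let $X$ be the set of $u\in[0,1]$ with $|u-m_I|\ge2\theta|I|$ for all $I$. Each level removes measure $4\theta$, so $X$ has measure at least $1/2$. For $u\in X$ put $s_I=\theta|I|/|u-m_I|$. On each level,
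\begin{equation}\label{eq:level}
\sum_{|I|=2^{-j}}s_I^2\le\frac14+2\theta^2\sum_{l\ge1}\Big(l-\frac12\Big)^{-2}\le1.
\end{equation}

\emph{Imaginary part.} Let $t=u+i\delta$ with $u\in X$. For $v\in\Gamma_I$ we have $|v-u|\ge|u-m_I|/2$, so $P[\one_{\Gamma_I}](t)\le8\delta s_I^2/(\pi\theta|I|)$. Also $P[\one_{\R\setminus[-1,2]}](t)\le\delta$. By \eqref{eq:bsq} and \eqref{eq:level},
\[
P\big[|b-y|^2\big](t)\le q\delta\Big(1+\frac{128J}{\pi\theta}\Big)\le400qJ^2\delta=1.
\]
This gives the first property for every $u\in X$ and every outcome.

\emph{Size of the real part.} We have
\[
\re w(t)=\frac y\pi\log\Big|\frac{2-t}{1+t}\Big|+\sum_I\sqrt{q|I|}\,g_I(u)\,\varepsilon_I,
\qquad g_I(u)=\frac1\pi\int_{\Gamma_I}\frac{(v-u)\,dv}{(v-u)^2+\delta^2}.
\]
Since $|g_I(u)|\le2s_I$, inequality \eqref{eq:level} gives $\E|\re w(t)|^2\le q+4q\sum_j2^{-j}\le9q$. Thus $|\re w(t)|>6\sqrt q$ has probability at most $1/4$.

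\emph{Separation.} Let $N=\lfloor c_1q/J^3\rfloor$ for a small constant $c_1$, and let $U_0$ be a maximal $(1/N)$-separated subset of $X$. Then $|U_0|\ge N/4$.

Take $u<u'$ in $U_0$ and put $\Delta=u'-u$. The interval $[u,u']$ contains a dyadic interval $I$ with $\Delta/4<|I|\le\Delta/2$. It belongs to our family because $4N\le2^{J-1}$. For $v\in\Gamma_I$ we have $\delta\le\Delta/16\le v-u\le\Delta$ and $v<u'$. Consequently
\[
g_I(u)\ge\frac{2\theta|I|}{2\pi\Delta}\ge\frac{\theta}{4\pi},\qquad g_I(u')\le0.
\]
Condition on all the random vectors other than $\varepsilon_I$. Then $\re w(u+i\delta)-\re w(u'+i\delta)$ is uniform in a planar disc of radius at least $c\sqrt{q\Delta}/J$. It has norm less than $1$ with probability at most $CJ^2/(q\Delta)$.

For fixed $u\in U_0$, the sum of these probabilities over the other points of $U_0$ is at most
\[
\frac{2CJ^2}{q}\sum_{l=1}^N\frac Nl\le\frac14
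\]
if $c_1$ is small. So with probability at least $1/2$, the point $\re w(u+i\delta)$ has norm at most $6\sqrt q$ and distance at least $1$ from all the others. In some outcome this holds for at least half of $U_0$. Let $U$ be the set of these $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conc}]
Put $L=\log q$ and $y=-p/2$. Take $b,U,\delta$ from Lemma~\ref{lem:curve} and write $w_u=w(u+i\delta)$. Apply Lemma~\ref{lem:cont} with $B=5\sqrt q$ and
\[
n=\lceil300(100L+1)/\delta\rceil=O(qL^3).
\]
This gives one set $\Omega$ of at most $n$ real frequencies such that every $\phi_{w_u}$, $u\in U$, is within $q^{-100}$ of a sum with frequencies in $\Omega$ and coefficient $\ell^1$ norm at most $e^{4n}$.

\emph{Covering a disc.} Let $R=5\sqrt{qL}$, and fix a $\frac12$-net of size $O(R^2)$ in the disc $|\xi|\le R$. Let $v$ be uniform in the disc of radius $2R$. For a net point $\zeta$, the open discs of radius $\frac12$ about the points $\zeta-\re w_u$ are disjoint and lie in the disc of radius $2R$. So $v$ falls in one of them with probability $|U|/(16R^2)\ge c/L^4$.

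Taking $CL^5$ independent copies of $v$ and a union bound over the net, we obtain a set $T$ of $O(L^5)$ real vectors of norm at most $2R$. It has the property that every $\xi\in\R^2$ with $|\xi|\le R$ satisfies
\begin{equation}\label{eq:decomp}
\xi+iy=w_u+v+z\qquad\text{for some }u\in U,\ v\in T,\ z\in\CC^2,\ |z|\le2.
\end{equation}

\emph{Removing $z$.} Fix $u$ and $v$, put $y'=\im w_u$, and define
\[
\Phi(z)=\exp(-|y'|^2+2iz\cdot y')\,e_{w_u+v+z}.
\]
This function is entire and $\|\Phi(z)\|=e^{|\im z|^2}$. For $z$ as in \eqref{eq:decomp}, $\phi_{\xi+iy}$ is $\Phi(z)$ times a scalar of modulus at most $1$. For real $z'$, $\Phi(z')$ is a unimodular multiple of $e_{v+z'}\phi_{w_u}$, and multiplication by $e_{v+z'}$ is an isometry.

Apply Lemma~\ref{lem:interp} with $t_0=0$ and $r=2$, first in $z_1$ with $n_1=\lceil12L\rceil$ nodes and then in $z_2$ with $3n_1$ nodes. This approximates $\Phi(z)$ by a combination of the values $\Phi(z')$ on a fixed grid $Z\subset[-2,2]^2$ of $3n_1^2$ points. The error is at most $C(3^{-n_1}+6^{n_1}27^{-n_1})\le Cq^{-13}$. The coefficients have $\ell^1$ norm at most $6^{4n_1}\le q^{87}$.

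Let $\mathcal K$ be the set of sums with frequencies in $\Omega+T+Z$ and coefficient $\ell^1$ norm at most $q^{87}e^{4n}$. We have shown that
\[
\operatorname{dist}(\phi_{\xi+iy},\mathcal K)\le Cq^{-13}+q^{87}q^{-100}\le Cq^{-13}\qquad(|\xi|\le R).
\]
For other $\xi$ this distance is at most $1$.

\emph{Averaging.} If $\xi\sim N(0,qI)$, then $G=\E[e^{-i\xi\cdot p}\phi_{\xi+iy}]$ and $\Pr(|\xi|>R)=q^{-25/2}$. The set $\mathcal K$ is compact, convex and invariant under unimodular scalars. Jensen's inequality therefore gives $\operatorname{dist}(G,\mathcal K)\le q^{-10}$. Since $G$ is real, we may take for $f$ the real part of a nearest point of $\mathcal K$. It has at most $2|\Omega||T||Z|=O(qL^{10})$ frequencies, each of norm at most $5\sqrt q+2R+3\le q$.
\end{proof}

\section{Sinusoidal Leverage Theorem in Higher Dimensions}

Let $\mathcal T_k$ be the set of sums $\sum_{j=1}^ka_je_{\omega_j}$ with $a_j\in\CC$ and $\omega_j\in\R^d$. Following \cite{emm}, the \emph{Fourier sparse leverage score} is
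\[
\tau_k(x)=\sup_{0\ne f\in\mathcal T_k}\frac{|f(x)|^2\gamma(x)}{\|f\|^2}.
\]
For $d=1$, Theorem 1 of \cite{emm} gives $\int\tau_k=O(k^{3/2})$. We extend this bound to every dimension and show that the extension is sharp for $d\ge2$.

\begin{theorem}\label{thm:lev}
For $d\ge2$ and $k\ge2$,
\[
\frac{c\,k^{1+d/2}}{(\log k)^{6d+10}}\le\int_{\R^d}\tau_k(x)\,dx\le Ck^{1+d/2}.
\]
\end{theorem}

We first hide the function of Theorem~\ref{thm:conc} at a random place in $\R^d$. Two further lemmas bound $\tau_k$ from above.

\begin{lemma}\label{lem:box}
Let $d\ge2$ and $0<\kappa\le1$, and let $q$ be large in terms of $d$ and $\kappa$. There is a random triple $(f,p,D)$ with the following properties. The function $f$ is a real-valued sum with frequencies in $\R^d$ that satisfies \eqref{eq:size} and $\|f\|=1$. The point $p\in\R^d$ and the invertible matrix $D$ define boxes
\[
N=\{x:|D(x-p)|_\infty\le1\},\qquad N^+=\{x:|D(x-p)|_\infty\le1/\kappa\},
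\]
and
\[
\|f\one_{N^c}\|\le q^{-9},\qquad \Pr(x\in N^+)\le C\kappa^{-d}q^{-1-d/2}(\log q)^{d/2}\quad\text{for every }x\in\R^d.
\]
\end{lemma}

\begin{proof}
Let $O$ be a uniformly random orthogonal matrix, and write $x'=Ox$. Independently, let $\rho$ be uniform on $\{j/\sqrt q:j\in\mathbb Z,\ q/2\le j\le q\}$. Apply Theorem~\ref{thm:conc} with center $(\rho,0)$ in the variables $(x_1',x_2')$, and let $f$ be the resulting sum divided by its norm. Put
\[
r=7\sqrt{\log q},\qquad p=O^{\top}(\rho,0,\dots,0)^{\top},\qquad D=r^{-1}\operatorname{diag}(\sqrt q,\sqrt q,1,\dots,1)\,O.
\]
Under the density $|G|^2\gamma/\|G\|^2$, the variables $x_1'-\rho$ and $x_2'$ are centered normal with variance $1/(1+2q)$, and the other coordinates are standard normal. So $N^c$ has mass at most $2de^{-r^2/2}\le q^{-24}$. The relative error in Theorem~\ref{thm:conc} is at most $q^{-10}\sqrt{1+2q}$. These two bounds give $\|f\one_{N^c}\|\le q^{-9}$. Normalizing multiplies the coefficients by $O(\sqrt q)$, which preserves \eqref{eq:size}.

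Fix $x$ and put $r'=r/\kappa$. The event $x\in N^+$ is impossible unless $|x|\ge\sqrt q/4$. In that case it forces the uniform unit vector $\vartheta=x'/|x|$ to satisfy $|\vartheta_2|\le4r'/q$ and $|\vartheta_j|\le4r'/\sqrt q$ for $j\ge3$. The density of $(\vartheta_2,\dots,\vartheta_d)$ is bounded near $0$, so this has probability at most $C(r')^{d-1}q^{-d/2}$. Given $O$, the remaining condition $|x_1'-\rho|\le r'/\sqrt q$ has probability at most $Cr'/q$.
\end{proof}

The next lemma uses the principle that shift invariance bounds an $\ell^1$ norm in the Fourier domain. Discrete versions of this principle appear in adaptive signal estimation \cite{hjno}.

\begin{lemma}\label{lem:wiener}
Let $W$ be a translation-invariant space of dimension at most $k$, consisting of finite sums of polynomials times functions $e_\omega$, $\omega\in\R^d$. For $f\in W$, write $f\sqrt\gamma=\int\sigma(\xi)e_\xi\,d\xi$. Then $\int|\sigma|\le\sqrt k\,\|f\|$. In particular, $\tau_k(x)\le k$ for all $x$.
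\end{lemma}

\begin{proof}
The kernel $H(a,b)=f(a+b)e^{-(|a|^2+|b|^2)/2}$ has rank at most $k$. From $|a|^2+|x-a|^2=|x|^2/2+2|a-x/2|^2$ we obtain
\[
\iint|H|^2=\pi^d\|f\|^2,\qquad \int H(a,x-a)\,da=\pi^{d/2}(2\pi)^{d/4}f(x)\sqrt{\gamma(x)}.
\]
Take a singular value decomposition $H(a,b)=\sum_{j\le k}\alpha_jg_j(a)h_j(b)$, with $g_j,h_j$ unit vectors in Lebesgue $L^2$. Then $\sum\alpha_j\le\sqrt k\,\pi^{d/2}\|f\|$, and the second integral equals $\sum\alpha_j(g_j*h_j)(x)$. By Plancherel's theorem and the Cauchy--Schwarz inequality, $g_j*h_j=\int\sigma_j(\xi)e_\xi\,d\xi$ with $\int|\sigma_j|\le1$. Hence $\int|\sigma|\le(2\pi)^{-d/4}\sqrt k\,\|f\|$.
\end{proof}

As in \cite{emm}, the tail is controlled by an extrapolation estimate of Tur\'an type.

\begin{lemma}\label{lem:tail}
For all $k\ge1$ and $x\in\R^d$, we have $\tau_k(x)\le81^ke^{-|x|^2/3}$.
\end{lemma}

\begin{proof}
Let $|\zeta_1|=\dots=|\zeta_k|=1$. By Newton's formula, the remainder of $\zeta^{2k}$ modulo $\prod_j(\zeta-\zeta_j)$ is
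\[
\sum_{r<k}h_{2k-r}(\zeta_1,\dots,\zeta_{r+1})\prod_{j\le r}(\zeta-\zeta_j).
\]
Here $h_{2k-r}$ is the complete symmetric polynomial, which has $\binom{2k}r$ monomials. So the coefficient of $\zeta^l$ has modulus at most $C_l=\sum_{r<k}\binom{2k}r\binom rl$, and $\sum_lC_l\le9^k$.

For $f\in\mathcal T_k$ and $v\in\R^d$, take $\zeta_j=e^{i\omega_j\cdot(x-v)/(2k)}$. This gives
\[
|f(x)|\le\sum_{l<k}C_l\,\big|f\big((1-t_l)v+t_lx\big)\big|,\qquad t_l=\frac l{2k}.
\]
Let $v$ have density $\gamma$. For $0\le t\le1/2$, completing the square shows that the density of $(1-t)v+tx$ is at most
\[
(1-t)^{-d}\exp\Big(\frac{t|x|^2}{2(2-t)}\Big)\gamma\le2^de^{|x|^2/6}\gamma.
\]
Taking expectations gives $|f(x)|^2\le81^k2^de^{|x|^2/6}\|f\|^2$. Multiply by $\gamma(x)$ and use $2\le\sqrt{2\pi}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lev}]
For $|x|^2\le30k$ use $\tau_k\le k$. Elsewhere, Lemma~\ref{lem:tail} gives $\tau_k(x)\le e^{-|x|^2/6}$. This proves the upper bound.

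For bounded $k$ the lower bound follows from $\tau_k\ge\gamma$. For large $k$, apply Lemma~\ref{lem:box} with $\kappa=1$ and $q=ck/\log^{10}k$, so that $f\in\mathcal T_k$. Then
\[
\frac12\le\E\int_N|f|^2\gamma\le\int\Pr(x\in N)\,\tau_k(x)\,dx\le Cq^{-1-d/2}(\log q)^{d/2}\int\tau_k.\qedhere
\]
\end{proof}

\section{Approximation Theorem for Oblivious Fourier Features}

Let $s\ge3$ and $3\le\ell\le\infty$. An \emph{input} is a finite list $z_1,\dots,z_n\in\R^d$ together with a parameter $0<\lambda\le\|K\|$. It is \emph{admissible} if $s_\lambda\le s$ and $n/\lambda\le se^\ell$. The choice $\ell=\infty$ places no restriction on $n/\lambda$.

Let $m_d(s,\ell)$ be the least $m$ for which some joint distribution of $(\eta_l,\beta_l)_{l\le m}$ achieves \eqref{eq:spec} with probability at least $2/3$ on each admissible input. The frequencies need not be independent, and $\widetilde K$ need not be unbiased.

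\begin{theorem}\label{thm:rff}
Let $d\ge2$ and $\Lambda=\min(s,\ell)$. Then
\[
\frac{c\,s\Lambda^{d/2}}{(\log\Lambda)^{6d+10}}\le m_d(s,\ell)\le Cs\Lambda^{d/2}\log s.
\]
In particular, $m_d(s,\infty)=s^{1+d/2+o(1)}$. If only the frequencies are oblivious, and the weights $\beta_l\ge0$ may be chosen after seeing both the frequencies and the input, the lower bound still holds after division by $\log s$.
\end{theorem}

For $a\in\CC^n$ put $f_a=\sum_ja_je_{z_j}$, and let $Q(g)=\sum_l\beta_l|g(\eta_l)|^2$. Then $a^*Ka=\|f_a\|^2$ and $a^*\widetilde Ka=Q(f_a)$. So \eqref{eq:spec} says that
\begin{equation}\label{eq:form}
\tfrac12\|f_a\|^2-\tfrac\lambda2|a|^2\le Q(f_a)\le\tfrac32\|f_a\|^2+\tfrac\lambda2|a|^2\qquad\text{for all }a\in\CC^n.
\end{equation}
The ridge leverage function is $\tau_{K,\lambda}(x)=\gamma(x)\,v^*(K+\lambda I)^{-1}v$, where $v_j=e^{-iz_j\cdot x}$. The upper bound rests on two lemmas.

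\begin{lemma}[Avron et al.\ {\cite[Section 4]{avron}}]\label{lem:avron}
Suppose $\lambda\le\|K\|$, $\bar\tau\ge\tau_{K,\lambda}$ and $Z=\int\bar\tau<\infty$. Draw $\eta_1,\dots,\eta_m$ independently with density $\bar\tau/Z$, and put $\beta_l=Z\gamma(\eta_l)/(m\bar\tau(\eta_l))$. If $m\ge\frac{32}3Z\log(48s_\lambda)$, then \eqref{eq:spec} holds with probability at least $2/3$.
\end{lemma}

The next lemma avoids the extra factor of $s_\lambda$ in \cite[Theorem 5]{emm}. It uses a known identity for determinantal sampling \cite{mdk}, whose short proof we include.

\begin{lemma}\label{lem:ridge}
For every input, $\tau_{K,\lambda}(x)\le\min\{s_\lambda,\ e^{80s_\lambda-|x|^2/3},\ (n/\lambda)\gamma(x)\}$.
\end{lemma}

\begin{proof}
The third bound follows from $|v|^2=n$. For the others, draw $S\subset\{1,\dots,n\}$ with probability $\lambda^{n-|S|}\det K_S/\det(K+\lambda I)$. Differentiate the expansion
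\[
\det(K+tvv^*+\lambda I)=\sum_S\lambda^{n-|S|}\det(K_S+tv_Sv_S^*)
\]
at $t=0$. Terms in which $S$ contains a repeated data point vanish identically, and in the remaining terms $K_S$ is invertible. With $\tau_0=0$, we obtain
\[
\tau_{K,\lambda}(x)=\E\big[\gamma(x)\,v_S^*K_S^{-1}v_S\big]\le\E\,\tau_{|S|}(x).
\]
The inequality holds because $v_S^*K_S^{-1}v_S$ is the supremum of $|f_a(x)|^2/\|f_a\|^2$ over nonzero $a$ supported on $S$.

If $\mu_j$ are the eigenvalues of $K$, then
\[
\E\,t^{|S|}=\frac{\det(tK+\lambda I)}{\det(K+\lambda I)}=\prod_j\Big(1+(t-1)\frac{\mu_j}{\mu_j+\lambda}\Big).
\]
Hence $\E|S|=s_\lambda$ and $\E\,81^{|S|}\le e^{80s_\lambda}$. Now apply Lemmas~\ref{lem:wiener} and \ref{lem:tail}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rff}]
\emph{Upper bound.} By Lemma~\ref{lem:ridge}, the function
\[
\bar\tau(x)=s\min\{1,e^{80\Lambda-|x|^2/3}\}
\]
dominates $\tau_{K,\lambda}$ for every admissible input. Its integral is at most $Cs\Lambda^{d/2}$, and Lemma~\ref{lem:avron} applies.

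\emph{Parameters for the lower bound.} Take $\lfloor s\rfloor$ points so far apart that $K\succeq I/2$, and take $\lambda=1/10$. This input is admissible, and \eqref{eq:spec} forces $\widetilde K$ to be invertible. Thus $m\ge\lfloor s\rfloor$, and we may assume that $\Lambda$ is large. We may also assume $m\le s^{1+d/2}$.

Let $r=1$ if the weights are oblivious, and $r=\lceil\log_5(50s^{1+d/2})\rceil$ if they may be fitted. Put
\[
\alpha=\frac1{500},\qquad \kappa=\frac{\alpha}{10d},\qquad q=\frac{c_0\Lambda}{\log^{11}\Lambda}.
\]
Draw $(f,p,D)$ from Lemma~\ref{lem:box}, independently of the features. Let $k_0=Cq\log^{10}q$ and $A=\exp(Cq\log^3q)$ be the bounds in \eqref{eq:size}. Let $\pi_0=Cq^{-1-d/2}(\log q)^{d/2}$ be the bound on $\Pr(x\in N^+)$.

Since $k_0\le Cc_0s/\log s$, a small constant $c_0$ ensures that
\[
M=\Big\lfloor\frac{s}{k_0(r+1)}\Big\rfloor\ge1.
\]
We show that $m>M/(10\pi_0)$. This proves both lower bounds, because
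\[
\frac M{\pi_0}\ge\frac{c\,s\,q^{d/2}}{r(\log q)^{10+d/2}}\ge\frac{c\,s\Lambda^{d/2}}{r(\log\Lambda)^{6d+10}}.
\]

\emph{A random input.} For $b\in\CC^M$ put $\chi_b(x)=\sum_{j=1}^Mb_je^{ij\Delta x_1}$. Here $\Delta$ is the least positive integer such that
\begin{equation}\label{eq:copies}
\tfrac12\le\|f\chi_b\|^2\le2,\qquad \|f\chi_b\one_{N^c}\|^2\le2q^{-18}\qquad\text{whenever }|b|=1.
\end{equation}
It exists because the cross terms in both squared norms tend to zero as $\Delta\to\infty$, by the Riemann--Lebesgue lemma.

Let $\zeta_1,\dots,\zeta_r$ be uniform in $[-1,1]^d$, independent of each other and of everything drawn so far. Put $h_0=0$ and, for $1\le t\le r$,
\[
h_t=\kappa D^{\top}\zeta_t,\qquad \psi_t(x)=e^{ih_t\cdot(x-p)}-1.
\]
The data are the points $\omega+h_t+(j\Delta,0,\dots,0)$, listed with multiplicity, where $\omega$ is a frequency of $f$, $0\le t\le r$ and $1\le j\le M$. Put $\lambda=\kappa^2/A^2$. Then $s_\lambda\le n\le s$ and $\lambda\le1\le\|K\|$. Also $n/\lambda\le se^\Lambda$, since $\log A=o(\Lambda)$. So the input is admissible.

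On $N$ we have $|\psi_t|\le\kappa d$. If $x\notin N^+$, some coordinate of $\kappa D(x-p)$ has modulus greater than $1$. Given the other coordinates of $\zeta_t$, the phase $h_t\cdot(x-p)$ is then uniform on an interval of length at least $2$. Therefore
\begin{equation}\label{eq:anti}
\Pr_{\zeta_t}\big(|\psi_t(x)|\le\alpha\big)\le5\alpha=\tfrac1{100}\qquad(x\notin N^+).
\end{equation}

\emph{Failure of the approximation.} Suppose $m\pi_0\le M/10$. With probability at least $9/10$, fewer than $M$ of the $\eta_l$ lie in $N^+$. In that event choose a unit vector $b$, without reference to the $\zeta_t$, such that $g=f\chi_b$ vanishes at all of them. We claim that with conditional probability at least $49/50$,
\begin{equation}\label{eq:keep}
\frac1r\sum_{t=1}^rQ(g\psi_t)\ge\frac{\alpha^2}2Q(g).
\end{equation}

If the weights are oblivious, they are independent of $\zeta_1$. By \eqref{eq:anti}, the part of $Q(g)$ coming from frequencies with $|\psi_1(\eta_l)|\le\alpha$ has conditional mean at most $Q(g)/100$. Markov's inequality gives the claim.

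If the weights are fitted, fix $\eta_l\notin N^+$. By \eqref{eq:anti}, the probability that $|\psi_t(\eta_l)|\le\alpha$ for at least half of the indices $t$ is at most $2^r10^{-r}\le1/(50m)$. A union bound gives \eqref{eq:keep} for all nonnegative weights at once.

Both $g$ and $g\psi_t$ have the form $f_a$, with $|a|^2\le A^2$ and $|a|^2\le2A^2$ respectively. If \eqref{eq:form} holds, then \eqref{eq:copies} gives
\[
Q(g)\ge\frac14-\frac{\kappa^2}2\ge\frac15,\qquad
Q(g\psi_t)\le\frac32\big(2\kappa^2d^2+8q^{-18}\big)+\kappa^2\le5\kappa^2d^2=\frac{\alpha^2}{20}.
\]
This contradicts \eqref{eq:keep}. So \eqref{eq:spec} fails with probability at least $0.88$ over the random input and the features. It therefore fails with probability greater than $1/3$ on some fixed admissible input.
\end{proof}

\section{Query Complexity Theorem for Two-layer Sinusoidal Networks}

We now regard $x$ as the input of a network. Let $\mathcal S_{k,F}$ consist of the functions
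\[
\sum_{j=1}^kA_j\sin(\omega_j\cdot x+\varphi_j),\qquad A_j,\varphi_j\in\R,\quad|\omega_j|\le F.
\]
The amplitudes are unbounded, and the frequencies need not be separated. A learner queries values of an unknown real Borel function $Y$ with $\|Y\|<\infty$ and returns a function $\widehat Y$. It is \emph{$(B,\epsilon)$-agnostic} if, for every $Y$, with probability at least $2/3$,
\[
\|\widehat Y-Y\|\le B\inf_{f\in\mathcal S_{k,F}}\|f-Y\|+\epsilon.
\]

\begin{theorem}\label{thm:query}
Let $d\ge2$, $k\ge2$ and $F\ge1$.
\begin{enumerate}
\item For every $\epsilon>0$ there is a $(61,\epsilon)$-agnostic learner that makes at most $Ck^{1+d/2}\log^2k\,\log(kF)$ nonadaptive queries and returns an element of $\mathcal S_{k,F}$.
\item If $k$ is large and $F\ge k$, every $(k,\frac12)$-agnostic learner needs at least $ck^{1+d/2}/(\log k)^{6d+10}$ queries. This holds even if the queries are adaptive and the output is arbitrary.
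\end{enumerate}
\end{theorem}

For the upper bound, one sample must control all choices of frequencies. Let $\mathcal B=\{|x|^2\le C_1k\}$, where $C_1$ is so large that for all $k\ge1$,
\begin{equation}\label{eq:ball}
\int_{\mathcal B^c}(1+|x|^2)\,81^ke^{-|x|^2/3}\,dx\le\frac1{10}.
\end{equation}
Let $V=O(k^{d/2})$ be its volume. For independent uniform points $x_1,\dots,x_m\in\mathcal B$, put
\[
\|g\|_m^2=\frac Vm\sum_{l=1}^m|g(x_l)|^2\gamma(x_l).
\]
The following lemma combines Lemma~\ref{lem:wiener} with Maurey's sampling argument at several scales, as used for margin bounds \cite{sfbl} and restricted isometries \cite{rv,hr}.

\begin{lemma}\label{lem:embed}
Let $k\ge2$, $F\ge1$ and $m\ge Ck^{1+d/2}\log^2k\,\log(kF)$. With probability at least $9/10$, every $f\in\mathcal T_k$ with frequencies of norm at most $F$ satisfies $\|f\|\le10\|f\|_m$.
\end{lemma}

\begin{proof}
Let $\|f\|=1$ and put $v=\sqrt V f\sqrt\gamma$. Let $\mu$ be the uniform probability measure on $\mathcal B$, and let $\mu_m$ be the empirical measure. Then $\|f\|_m^2=\int|v|^2d\mu_m$. By Lemma~\ref{lem:tail} and \eqref{eq:ball}, $\int|v|^2d\mu\ge0.9$.

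\emph{A finite dictionary.} Let $W$ be the span of the exponentials in $f$. Lemma~\ref{lem:tail} and \eqref{eq:ball} give $\|x_jg\|\le C\sqrt k\|g\|$ for $g\in W$ and each coordinate function $x_j$. Choose an orthonormal basis of $W$ in which $\partial_j$ is triangular. Its diagonal entries have modulus at most $F$. Integration by parts gives
\[
\langle\partial_jg,h\rangle+\langle g,\partial_jh\rangle=\langle x_jg,h\rangle.
\]
So the nonzero off-diagonal entries of $\partial_j$ are entries of the compression of $x_j$ to $W$, whose Frobenius norm is at most $Ck$. Hence $\|\partial_jf\|\le F+Ck$.

Now $\partial_j(f\sqrt\gamma)=(\partial_jf-x_jf/2)\sqrt\gamma$, and $W+x_jW$ is translation invariant of dimension at most $2k$. Writing $f\sqrt\gamma=\int\sigma(\xi)e_\xi\,d\xi$ and applying Lemma~\ref{lem:wiener} in both spaces, we get
\[
\int|\sigma|\le\sqrt k,\qquad \int|\xi||\sigma(\xi)|\,d\xi\le C\sqrt k\,(F+k).
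\]
Discard the frequencies with $|\xi|>(kF)^C$ and round the others to a grid of mesh $k^{-C}$. For large $C$, this changes $v$ by at most $1/32$ on $\mathcal B$.

Put $A=2\sqrt{kV}$, so that $|v|\le A$. The modified function $\tilde v$ lies in the convex hull of the set $\mathcal D$ of functions $\pm Ae_\xi$ and $\pm iAe_\xi$, with $\xi$ in the truncated grid. This set does not depend on $f$, and $\log|\mathcal D|\le C\log(kF)$.

\emph{One scale.} Let $t$ range over the powers of $2$ in $[1/4,A]$, and put $n_t=\lceil C_2A^2t^{-2}\log A\rceil$. Let $v_t$ be the average of $n_t$ independent random elements of $\mathcal D$ with mean $\tilde v$. For large $C_2$, Hoeffding's inequality and $1/32\le t/8$ give
\begin{equation}\label{eq:maurey}
\Pr\big(|v_t(x)-v(x)|>t/4\big)\le\delta_0:=\frac1{1000A^2}\qquad\text{for each }x\in\mathcal B.
\end{equation}

For a fixed set $E$ we have $\E e^{-m\mu_m(E)}\le e^{-m\mu(E)/2}$. So $\mu_m(E)\ge\mu(E)/2-z/m$ except with probability $e^{-z}$. Apply this to every set $\{|g|>3t/4\}$, where $g$ is an average of $n_t$ elements of $\mathcal D$, with $z=z_t=Cn_t\log(kF)$. There are at most $|\mathcal D|^{n_t}$ such sets for each of the $O(\log k)$ values of $t$. All these inequalities therefore hold with probability at least $9/10$, on an event that does not depend on $f$.

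On this event, take $g=v_t$, average over $v_t$ and use \eqref{eq:maurey}. We obtain
\[
\mu_m(|v|>t/2)\ge\tfrac12\mu(|v|>t)-\tfrac32\delta_0-z_t/m.
\]

\emph{Summing the scales.} For $0\le a\le A$,
\[
\sum_tt^2\one_{\{a>t/2\}}\le6a^2,\qquad \sum_tt^2\one_{\{a>t\}}\ge\tfrac14\big(a^2-\tfrac1{16}\big),\qquad\sum_tt^2\le\tfrac43A^2.
\]
Multiplying the previous inequality by $t^2$ and summing gives
\[
6\|f\|_m^2\ge\frac18\Big(0.9-\frac1{16}\Big)-0.002-\frac{CA^2\log^2A\,\log(kF)}m.
\]
Since $A^2=O(k^{1+d/2})$, the right side is at least $0.06$ for the stated $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:query}]
For the first part, query $Y$ at the points of Lemma~\ref{lem:embed}, applied with $4k$ in place of $k$. Put $\epsilon'=\epsilon/71$, and return a function $\widehat Y\in\mathcal S_{k,F}$ that minimizes $\|\widehat Y-Y\|_m$ to within $\epsilon'$.

Fix $f^*\in\mathcal S_{k,F}$ that minimizes $\|f^*-Y\|$ to within $\epsilon'$. Since $\E\|f^*-Y\|_m^2\le\|f^*-Y\|^2$, we have $\|f^*-Y\|_m\le3\|f^*-Y\|$ with probability at least $8/9$. Also $\widehat Y-f^*\in\mathcal T_{4k}$. Thus, with probability greater than $2/3$,
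\[
\|\widehat Y-Y\|\le\|f^*-Y\|+10\|\widehat Y-f^*\|_m\le61\|f^*-Y\|+10\epsilon',
\]
which is the required bound.

For the second part, take $f$ and $N$ from Lemma~\ref{lem:box} with $\kappa=1$ and $q=ck/\log^{10}k$. The function $f$ is real and has at most $k$ frequencies, each of norm at most $q\le F$. Hence $f\in\mathcal S_{k,F}$. Let $Y=\pm f\one_N$ with an independent uniform sign. Then $\|Y\|\ge0.9$, while a successful learner must have error at most $kq^{-9}+\frac12<0.9$.

Run the learner with every query answered by $0$. Its $m$ queries are then independent of $N$. If $m\le cq^{1+d/2}/(\log q)^{d/2}$, none of them lies in $N$ with probability at least $9/10$. In that event this run is the true run for both signs, and its output has error at least $\|Y\|$ for one of them. The learner fails with probability at least $0.45>1/3$.
\end{proof}

\section{Discussion}

Earlier work sought an oblivious distribution by bounding the ridge leverage function uniformly over data sets \cite{avron,emm}. Theorem~\ref{thm:rff} shows that for $d\ge2$ this strategy is optimal up to logarithms, and that it cannot match data-dependent sampling. The distribution that attains the bound is flat on a ball of radius of order $\sqrt\Lambda$, with a Gaussian tail outside. Dependent frequencies, quadrature rules and fitted nonnegative weights cannot improve the exponent.

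The full exponent $1+d/2$ requires $n/\lambda$ to be roughly exponential in $s$, and Theorem~\ref{thm:rff} describes the whole transition. When $n/\lambda$ is polynomial in $n$, it gives $O(s\log^{d/2}n\,\log s)$ features for data of any radius.

The hypothesis $d\ge2$ is used in Lemma~\ref{lem:curve}. A Brownian path of diameter $\sqrt q$ visits nearly $q$ unit cells in the plane, but only about $\sqrt q$ on a line. We make no lower-bound claim for $d=1$.

Our constants depend on $d$, and the logarithmic factors have not been optimized. The lower bound of Theorem~\ref{thm:rff} concerns Fourier features and does not cover other oblivious maps, such as the sketches of \cite{ahle}. Theorem~\ref{thm:query} counts queries only. Whether a polynomial-time learner can attain the same count remains open.

\section{Conclusion}

In every fixed dimension $d\ge2$, oblivious Fourier features for the Gaussian kernel cost $s^{1+d/2}$ up to logarithms, compared with $O(s\log s)$ for data-dependent features. The same exponent gives the total Fourier sparse leverage and the agnostic query complexity of two-layer sinusoidal networks under Gaussian inputs. All three lower bounds follow from one construction, in which real frequencies on a holomorphic curve reproduce a nearly equal number of distant complex frequencies.

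\end{document}
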